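# WHEN IS THE PFAFFIAN BARRIER OF A CHEBYSHEV SYSTEM OPTIMAL?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Faybusovich gave a Pfaffian formula for the universal barrier of the cone of nonnegative generalized polynomials of a $C^1$ Chebyshev system of order $n$. This barrier has parameter $n+1$. For $n\ge2$ we determine when any barrier can have a smaller parameter. On a closed interval this never happens. On the circle it happens if and only if the Pfaffian barrier itself remains self-concordant after multiplication by some constant less than one. For $C^\infty$ periodic systems whose projective curve is immersed, this holds exactly when no nonzero generalized polynomial has a zero of infinite order. As a consequence, an arbitrarily $C^{n-1}$-small change of one function in the trigonometric system can raise the optimal parameter from $n/2+1$ to $n+1$.

**Key words.** self-concordant barriers, lower bounds, characteristic functions of convex cones, T-systems

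**AMS subject classifications.** 90C51, 90C34, 41A50

## 1. Introduction

The iteration bound of a path-following method is proportional to the square root of the parameter of its barrier [13]. Let $K\subset\mathbf R^N$ be a closed convex pointed cone with nonempty interior, and let $\vartheta(K)$ be the infimum of the parameters of all self-concordant barriers on $K$, homogeneous or not. Put

$$F(p)=\int_{K^*}e^{-\langle c,p\rangle}\,dc,\qquad p\in \operatorname{int}K. \tag{1.1}$$

Bubeck and Eldan [3] showed that $\ln F$ is a barrier with parameter $N$; see also [10]. Let $\kappa(K)$ be the least $\kappa>0$ for which $\kappa\ln F$ is self-concordant. This multiple has parameter $\kappa N$, so

$$\vartheta(K)\le\kappa(K)N\le N. \tag{1.2}$$

Faybusovich [5] evaluated (1.1) as a Pfaffian when $K$ is the cone of nonnegative generalized polynomials of a $C^1$ Chebyshev system on an interval or on the circle. Finite sets were treated in [6]. Unlike Nesterov's construction [11], this one does not need sums of squares. For trigonometric polynomials, however, Nesterov's barrier has parameter only $(N+1)/2$. We ask for which Chebyshev systems such a saving, or any saving, is possible.

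We answer this for $C^1$ systems with $N\ge3$. On a closed interval, $\vartheta(K)=N$ for every system (Theorem 1). On the circle, $\vartheta(K)=N$ if and only if $\kappa(K)=1$ (Theorem 2). Thus, if rescaling does not improve the Pfaffian barrier, nothing does. This fails for general cones: the product of a ray and a large Lorentz cone has $\kappa=1$ and $\vartheta=3$. For $C^\infty$ periodic systems with an immersed projective curve, $\vartheta(K)=N$ exactly when some nonzero generalized polynomial is flat at some point (Theorem 3). A degeneracy of one function at one point therefore forces the largest possible parameter.

Earlier lower bounds on $\vartheta$ come from simple vertices [13], recession directions [12], the Carathéodory number [7] and cross-ratios [8]. The Carathéodory number of a Chebyshev moment cone is only about $N/2$. Recently Zhang, Fu and Dai [16] found the optimal parameter of the three-dimensional power cone, and Pirau and Hildebrand [14] extended their lower bound to other cones. For $N=3$, our lower bounds for intervals and for flat functions also follow from [14]. For ordinary polynomials on an interval, the value $N$ follows directly from Lemma 1 below, applied to a suitably weighted Bernstein basis. We claim no novelty in these special cases.

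We use the known inequality of [12], and the work lies in finding functions for which it gives the value $N$. The main step (Proposition 1) shows that if plane projections of a Chebyshev curve degenerate to a triangle, then the whole cone degenerates to an orthant. The use of projective limits of convex sets, and the role of the triangle among them, go back to Benzécri [2] and Benoist [1].

## 2. Chebyshev systems and barriers

Let $E$ be an interval $[a,b]$ or the circle. We give $E$ its cyclic order; on the interval, $b$ is followed by $a$. Arcs are taken with respect to this order.

**DEFINITION 1.** *Continuous functions $u_0,\dots,u_n$ on $E$ form a Chebyshev system of order $n$ if the vectors $u(t)=(u_0(t),\dots,u_n(t))^T$ at any $N=n+1$ distinct points are linearly independent.*

Throughout, $n\ge2$ and $u$ is $C^1$. We write

$$U=\operatorname{span}(u_0,\dots,u_n),\qquad K=\{p\in U:p\ge0\text{ on }E\}.$$

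The following facts are classical [9]. The interior of $K$ is nonempty and consists of the strictly positive functions. The cone $K^*$ is generated by the vectors $u(t)$. On the circle, $n$ is even.

A barrier with parameter $\vartheta$ is a convex $C^3$ function $\Psi$ on $\operatorname{int}K$ that tends to $+\infty$ at the boundary and satisfies

$$|D^3\Psi(x)[h,h,h]|\le2\|h\|_x^3,\qquad D\Psi(x)[h]^2\le\vartheta\|h\|_x^2,$$

where $\|h\|_x^2=D^2\Psi(x)[h,h]$. Every such function has the following properties [13, Chapter 2]:

$$\|h\|_x\ge1\ \text{ if } x-h\notin\operatorname{int}K;\qquad -D\Psi(x)[h]\ge\|h\|_x\ \text{ if }h\in K;\qquad -D\Psi(x)[x]\le\vartheta. \tag{2.1}$$

The next lemma is a special case of [12, Theorem 4.3.1].

**LEMMA 1.** *Let $p_1,\dots,p_m\in K$, let $x=\sum p_j$ be strictly positive, and let $p_j(t_j)>0$. Then $\vartheta(K)\ge\sum_j p_j(t_j)/x(t_j)$.*

*Proof.* The function $x-(x(t_j)/p_j(t_j))p_j$ vanishes at $t_j$, so it is not in $\operatorname{int}K$. By (2.1), $-D\Psi(x)[p_j]\ge\|p_j\|_x\ge p_j(t_j)/x(t_j)$. Sum over $j$. ∎

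**EXAMPLE 1.** For trigonometric polynomials of degree at most $\nu$ we have $N=2\nu+1$ and $\vartheta(K)=\nu+1$. The upper bound comes from the conjugate of the log-determinant barrier on Toeplitz matrices [11]. For the lower bound, apply Lemma 1 to the Fejér kernels centered at $\nu+1$ equally spaced points.

For a set $S\subset E$ of at most $N$ points, let $U_S$ be the space of functions in $U$ that vanish on $S$. Its dimension is $m=N-|S|$. Given a basis $f_1,\dots,f_m$ of $U_S$, the *direction* of $t\notin S$ is the projective point $[f_1(t):\dots:f_m(t)]$.

Given $N$ distinct *nodes*, the *Lagrange function* $\ell_t\in U$ of a node $t$ equals $1$ at $t$ and $0$ at the other nodes. It has no further zeros.

Call an interior point $s$ of $E$ *regular* if $u(s)$ and $u'(s)$ are independent. Regular points are dense, since otherwise the vectors $u(t)$ would be proportional along an arc.

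**LEMMA 2.** *(a) Let $t\ne t'$ be nodes. Off the remaining nodes, $\ell_{t'}/\ell_t$ is an injective map into $\mathbf R\cup\{\infty\}$ that preserves or reverses cyclic order. In particular, it has opposite signs on the two arcs between $t$ and $t'$, and its modulus increases strictly along each of them from $t$ to $t'$.*

*(b) If $S$ consists of at most $N-2$ regular points, the direction map of $U_S$ extends continuously to $E$. In a basis of Lagrange functions, all its coordinates at points of $S$ are nonzero.*

*Proof.* (a) Order $E$ linearly, cutting the circle at any point. Let $S$ be the set of the remaining nodes, and let $\sigma(x)=(-1)^{|\{s\in S:\,s<x\}|}$. The expression

$$\Delta(x,y)=\ell_t(x)\ell_{t'}(y)-\ell_{t'}(x)\ell_t(y)$$

is a nonzero constant times the determinant with columns $u(x)$, $u(y)$ and $u(s)$, $s\in S$. Such determinants have one sign on increasing tuples. Hence $\sigma(x)\sigma(y)\Delta(x,y)$ has one strict sign for $x<y$ outside $S$. So $\Delta(x,y)\Delta(y,z)\Delta(z,x)$ has one strict sign for $x<y<z$. This sign is the orientation of the three image points on the projective line. The last assertion follows because $t\mapsto0$ and $t'\mapsto\infty$.

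(b) Complete $S$ to a set of nodes and fix $s\in S$. The functions $\ell_t$, $t\ne s$, span $U_{\{s\}}$. Since $s$ is regular, one of them has nonzero derivative at $s$. By (a), the ratio of any two of them is bounded near $s$. Hence all have nonzero derivative at $s$, and these derivatives give the limiting direction. ∎

When $S$ is regular, ratios and homogeneous inequalities at points of $S$ are understood through this extension.

**DEFINITION 2.** *Let $3\le m\le N$. Split a set of $N$ nodes into a set $S$ and $m$ vertices $t_1,\dots,t_m$, listed in cyclic order with indices modulo $m$. The open arcs $(t_i,t_{i+1})$ are called sides. If $E=[a,b]$, we require $a$ and $b$ to be vertices, so that one side is empty. Let $f_i$ be a nonzero multiple of $\ell_{t_i}$. These data form an $\varepsilon$-polygon if each nonempty side contains a point $s_i\notin S$, called its witness, such that*

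$$|f_k(s_i)|<\varepsilon\min(|f_i(s_i)|,|f_{i+1}(s_i)|),\qquad k\ne i,i+1.$$

*The system has property $(P_m)$ if $\varepsilon$-polygons with $m$ vertices exist for every $\varepsilon>0$.*

Apply Lemma 2(a) to $f_k/f_i$ between $t_i$ and $s_i$, and to $f_k/f_{i+1}$ between $s_i$ and $t_{i+1}$. This gives

$$|f_k|\le\varepsilon\max(|f_i|,|f_{i+1}|)\quad\text{on }[t_i,t_{i+1}],\qquad k\ne i,i+1. \tag{2.2}$$

Thus the curve $u$, projected from the points of $S$, runs close to edges of a simplex. The conditions of Definition 2 are open, so we may always take $S$ regular.

We shall work with sequences of configurations. We suppress the index of the sequence, let $o(\cdot)$ refer to it, and pass to subsequences freely.

**LEMMA 3.** *Suppose we have a sequence of configurations, each consisting of $S$ and vertices $t_i$ as in Definition 2, a point $s_i\notin S$ in each nonempty side, and an arbitrary basis $h=(h_1,\dots,h_m)^T$ of $U_S$. Suppose that the direction of $t_i$ tends to the $i$-th coordinate point, and that the direction of $s_i$ tends to a point whose nonzero coordinates are exactly those numbered $i$ and $i+1$. Then $(P_m)$ holds.*

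*Proof.* With suitable signs, the columns $\pm h(t_i)/|h(t_i)|$ form a matrix $A$ tending to the identity. The components of $A^{-1}h$ are multiples of the Lagrange functions, and they give the same limiting directions at the $s_i$. ∎

## 3. Calculation of the optimal parameter on an interval

The first two results of this section hold both on the interval and on the circle.

**PROPOSITION 1.** *If $3\le m<N$, then $(P_m)$ implies $(P_{m+1})$.*

*Proof.* We release one point of $S$ and split a neighboring vertex in two.

Take a sequence of $\varepsilon$-polygons with $\varepsilon\to0$ and $S$ regular. Choose $s\in S$, and put $S'=S\setminus\{s\}$ and $f_0=\ell_s$. After renumbering, and reversing the orientation if necessary, we have $s\in(t_1,t_2)$ and $|f_2/f_1|(s)\le1$. On the interval, we may assume that the empty side has the same index throughout the sequence.

Multiply $f_1$ by $\varepsilon^{-1/2}$. We obtain a $\sqrt\varepsilon$-polygon, so (2.2) holds with $\sqrt\varepsilon$. By Lemma 2(a), $|f_2|\le\sqrt\varepsilon|f_1|$ on $[t_1,s]$. Hence

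$$f_k=o(|f_1|)\quad\text{uniformly on }[t_1,s],\qquad 2\le k\le m. \tag{3.1}$$

*Normalizing the new coordinate.* Choose $y\in(s,t_2)$ where $|f_1|=|f_2|$, and $z\in(t_m,t_1)$ where $|f_1|=|f_m|$. If the side $(t_m,t_1)$ is empty, take $z=t_1$.

By Lemma 2(a), the ratio $f_0/f_1$ is finite and strictly monotone as we go once around $E$ starting from $s$, omitting $t_2,\dots,t_m$. So there is $g=\lambda f_0+\mu f_1$ with $\lambda\neq0$ such that $r=g/f_1$ satisfies

$$r(y)=1,\qquad r(z)=0.$$

Then $r$ decreases along this route. In particular,

$$|g|\le|f_1|\quad\text{on }[t_2,t_m]. \tag{3.2}$$

The functions $g,f_1,\dots,f_m$ form a basis of $U_{S'}$. Put $w=\max(|f_1|,|g|)$.

*Choosing two limiting slopes.* The ratio $|f_2|/w$ equals $0$ at $s$ and $1$ at $y$. For integers $j\ge1$, let $y_j$ be the first point after $s$ where it equals $2^{-j}$. These points move toward $s$ as $j$ grows. Thus $r(y_j)\ge1$, and $r(y_j)$ increases with $j$.

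If $(t_m,t_1)$ is nonempty, then for $j\in\mathbf Z$ let $z_j$ be its last point where $|f_m|/w=2^{-j}$. These points move toward $t_1$ as $j$ grows. Also $z_0=z$, because $|f_m|<|f_1|$ on $(z,t_1)$. Thus $r(z_j)$ decreases with $j$, lies in $[0,1]$ for $j\le0$, and is nonpositive for $j\ge0$.

Pass to a subsequence along which every $r(y_j)$ and every $r(z_j)$ converges in $[-\infty,\infty]$. By monotonicity, the following iterated limits exist:

$$\eta=\lim_{j\to\infty}\lim r(y_j)\in[1,\infty],$$

$$\zeta^-=\lim_{j\to-\infty}\lim r(z_j)\in[0,1],\qquad \zeta^+=\lim_{j\to\infty}\lim r(z_j)\in[-\infty,0].$$

For a positive integer $J$, define $\zeta$, $i$ and $t'$ as follows.

| Case | $\zeta$ | $i$ | $t'$ |
|---|---|---|---|
| $(t_m,t_1)$ nonempty, $\eta>1$ | $\zeta^-$ | $-2J$ | $z_{i+J}$ |
| $(t_m,t_1)$ nonempty, $\eta=1$ | $\zeta^+$ | $J$ | $z_{i+J}$ |
| $(t_m,t_1)$ empty | $0$ | $0$ | $t_1$ |

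In every case $\zeta$ and $\eta$ are distinct points of $\mathbf R\cup\{\infty\}$. Hence there are independent linear combinations $h',h''$ of $f_1,g$, with coefficients depending only on $\zeta$ and $\eta$, such that

$$h''=0,\ |h'|=w\ \text{ when }r=\zeta;\qquad h'=0,\ |h''|=w\ \text{ when }r=\eta.$$

The ratio $\max(|h'|,|h''|)/w$ lies between two positive constants.

*The new polygon.* Put $t''=y_{2J}$. Take the vertices

$$t',\ t'',\ t_2,\ \dots,\ t_m$$

and the following basis of $U_{S'}$:

$$h',\ h'',\ 2^Jf_2,\ f_3,\ \dots,\ f_{m-1},\ 2^if_m.$$

On the interval, $a$ and $b$ are still vertices. We compute limiting directions, first along the sequence with $J$ fixed, and then as $J\to\infty$.

The directions of $t_2,\dots,t_m$ are already the required coordinate points. On each nonempty side between them, choose a point where the two coordinates belonging to its ends have equal modulus. By (2.2) and (3.2), all other coordinates there are negligible in the first limit.

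At $y_J$ we have $2^J|f_2|=w$, and $f_3,\dots,f_m$ are $o(w)$ by (2.2). Since $r(y_J)$ tends to $\eta$, exactly the coordinates $h''$ and $2^Jf_2$ survive. Likewise, if $(t_m,t_1)$ is nonempty, exactly $2^if_m$ and $h'$ survive at $z_i$. These two points lie in the sides $(t'',t_2)$ and $(t_m,t')$, respectively.

It remains to consider $[t',t'']$. By the choice of first and last points,

$$2^i|f_m|\le2^{-J}w\ \text{ on }[t',t_1],\qquad 2^J|f_2|\le2^{-J}w\ \text{ on }[s,t''].$$

Together with (2.2) and (3.1), this shows that all coordinates other than $h',h''$ have modulus at most $(2^{-J}+o(1))w$ on $[t',t'']$. Moreover, $r(t')$ tends to $\zeta$ and $r(t'')$ tends to $\eta$. So the directions of $t'$ and $t''$ tend to the first two coordinate points. By Lemma 2(b), there is a point between them where $|h'|=|h''|$. It serves for the remaining side.

If one of the chosen points lies in $S'$, we move it slightly, again using Lemma 2(b). A diagonal sequence now satisfies the hypotheses of Lemma 3. ∎

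**PROPOSITION 2.** *Property $(P_N)$ implies $\vartheta(K)=N$.*

*Proof.* Take an $\varepsilon$-polygon with $N$ vertices and $\varepsilon<1/(2N)$. Choose signs so that $f_i(t_i)>0$. Since $S$ is empty, $f_i$ and $f_{i+1}$ are nonnegative on $[t_i,t_{i+1}]$, and $M=\max(f_i,f_{i+1})$ is positive there. By (2.2), on this arc

$$f_k\ge-\varepsilon M\ \text{ for all }k,\qquad q:=\sum_kf_k>M/2.$$

Thus the functions $p_k=f_k+2\varepsilon q$ are strictly positive on $E$. Their sum is $(1+2N\varepsilon)q$, and $q(t_k)=f_k(t_k)$. Lemma 1 gives

$$\vartheta(K)\ge N\,\frac{1+2\varepsilon}{1+2N\varepsilon}.$$

Let $\varepsilon\to0$ and use (1.2). ∎

**THEOREM 1.** *For every $C^1$ Chebyshev system of order $n\ge2$ on a closed interval, $\vartheta(K)=n+1$. Hence the Pfaffian barrier $\ln F$ has the optimal parameter.*

*Proof.* By Propositions 1 and 2, it suffices to verify $(P_3)$. Choose nodes that include $t_1=a$, an interior point $t_2$, and $t_3=b$. Let $f_1,f_2,f_3$ be their Lagrange functions. Choose a non-node $s_1$ so close to $a$ that $|f_3(s_1)|<\varepsilon|f_1(s_1)|$. Choose a non-node $s_2$ so close to $b$ that $|f_1(s_2)|<\varepsilon|f_3(s_2)|$. The function $f_2$ is nonzero at both points. Multiplying it by a large constant produces an $\varepsilon$-polygon. ∎

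## 4. Periodic systems

From now on $E$ is the circle. We first give a sufficient condition for $(P_3)$, which will be used twice.

**LEMMA 4.** *Let $2\le d\le n$. Consider a sequence of sets $S_0$ of $n-d$ points, bases $(h_0,h)=(h_0,h_1,\dots,h_d)$ of $U_{S_0}$, and points $t,x,x',y',y\notin S_0$ in cyclic order. Assume the following.*

*(i) For some independent $\alpha,\beta\in\mathbf R^d$, the directions of these five points tend respectively to*

$$[1:0],\quad[\pm1:\alpha],\quad[0:\alpha],\quad[0:\beta],\quad[\pm1:\beta].$$

*(ii) The arc $[x',y']$ avoids $S_0$, and $h_0=o(|h|)$ uniformly on it.*

*(iii) For some basis $v_1,\dots,v_d$ of $\mathbf R^d$, each $[0:v_l]$ is a limit of directions of points of $E$.*

*Then $(P_3)$ holds.*

*Proof.* Along a subsequence, the images of $[x',y']$ under $[h]$ converge in the Hausdorff metric to a compact connected set $\Gamma\subset\mathbf{RP}^{d-1}$. This set contains $[\alpha]$ and $[\beta]$.

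Call two points of $\Gamma$ equivalent if they are equal or belong to a common minimal dependent subset of $\Gamma$. This is an equivalence relation, and the linear spans of the classes form a direct sum; these are the components of a matroid [15]. So there are finitely many classes, and they lie in disjoint projective subspaces. Since $\Gamma$ is connected, there is only one class.

Consequently, some minimal dependent set $\{\alpha,\beta,\gamma,\delta_1,\dots,\delta_q\}$, $q\ge0$, represents points of $\Gamma$. Remove $\gamma$ and add some of the $v_l$ to obtain a basis $\alpha,\beta,\delta_1,\dots,\delta_{d-2}$. By minimality, the coefficients $A$ and $B$ of $\alpha$ and $\beta$ in the expansion of $\gamma$ are nonzero.

Choose $z\in(x',y')$ with direction tending to $[0:\gamma]$. Form $S$ by adding to $S_0$ points with directions tending to $[0:\delta_l]$, $1\le l\le d-2$. The directions of these points and of $t,x',y'$ have representatives converging to a basis of $\mathbf R^{d+1}$, so the dual bases converge as well.

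The three dual functions belonging to $t,x',y'$ form a basis of $U_S$. In that basis, the directions of $x,z,y$ tend to

$$[\pm1:1:0],\qquad[0:A:B],\qquad[\pm1:0:1].$$

Lemma 3 applies. ∎

The inequality in the next lemma is [3, Lemma 2]. We also need its equality case. The proof is the classical sign-change comparison; see [9] and, for log-concave moment problems, [4].

**LEMMA 5.** *If $X$ has a log-concave density, mean $0$ and variance $1$, then $\mathbf EX^3\le2$. Equality implies that $X+1$ has the standard exponential law.*

*Proof.* Let $\varphi$ be the density of $X$, and let $\varphi_0(x)=e^{-x-1}\mathbf 1_{x\ge-1}$. Then $\varphi-\varphi_0$ is orthogonal to $1,x,x^2$. By log-concavity, $I=\{x>-1:\varphi(x)>\varphi_0(x)\}$ is an interval. Almost everywhere, $\varphi-\varphi_0$ is nonnegative on $(-\infty,-1)\cup I$ and nonpositive elsewhere.

If $I$ is empty or unbounded, some nonzero polynomial $Q$ of degree at most $2$ satisfies $Q(\varphi-\varphi_0)\le0$. Orthogonality then gives $\varphi=\varphi_0$ almost everywhere. Otherwise let $x_1,x_2$ be the endpoints of $I$, and put $Q=(x+1)(x-x_1)(x-x_2)$. Again $Q(\varphi-\varphi_0)\le0$, and its integral is $\mathbf EX^3-2$. Both assertions follow. ∎

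**PROPOSITION 3.** *If $\kappa(K)=1$, then $(P_3)$ holds.*

*Proof.* We first show that sections of $K^*$ degenerate to a pyramid.

For $p\in\operatorname{int}K$, let $c$ have density proportional to $e^{-\langle c,p\rangle}$ on $K^*$. For $h\in U$, put $X=\langle c,h\rangle$. Then

$$D^2\ln F(p)[h,h]=\operatorname{Var}X,\qquad D^3\ln F(p)[h,h,h]=-\mathbf E(X-\mathbf EX)^3.$$

Since $\kappa(K)=1$, there is a sequence of pairs $(p,h)$ along which the skewness $\mathbf E(X-\mathbf EX)^3/(\operatorname{Var}X)^{3/2}$ tends to $2$.

The section

$$B=\{c\in K^*:\langle c,p\rangle=1\}=\operatorname{conv}\{u(t)/p(t):t\in E\}$$

has dimension $n$, and $h$ defines an affine function on it. We can write $X=\rho\,h(\omega)$, where $\omega$ is uniform on $B$ and $\rho$ is an independent gamma variable of shape $N$.

By John's theorem, we can choose affine coordinates in which $B$ lies between the centered balls of radii $1$ and $n$. Normalize $h$ to have maximum modulus $1$ on the unit ball. Along a subsequence, $B\to B_\infty$ and $h\to h_\infty\ne0$. The moments of $X$ converge to those of $X_\infty=\rho\,h_\infty(\omega)$, where $\omega$ is now uniform on $B_\infty$.

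The variable $X_\infty$ is a linear marginal of a log-concave density on the cone over $B_\infty$. So it has a log-concave density, and its skewness is $2$. By Lemma 5 it is a shifted exponential variable. Its support is invariant under positive scaling, so the shift is zero. After rescaling $h_\infty$, it is standard exponential, and therefore

$$\mathbf E\,h_\infty(\omega)^j=\frac{j!}{N(N+1)\cdots(N+j-1)}.$$

These are the moments of the beta law with parameters $1$ and $n$. Hence $h_\infty(B_\infty)=[0,1]$ and

$$\operatorname{vol}(B_\infty\cap\{h_\infty\ge\tau\})=(1-\tau)^n\operatorname{vol}B_\infty,\qquad0\le\tau<1.$$

Choose $e\in B_\infty$ with $h_\infty(e)=1$. The body $\tau e+(1-\tau)B_\infty$ is contained in $B_\infty\cap\{h_\infty\ge\tau\}$ and has the same volume, so the two coincide. It follows that $B_\infty$ is a pyramid with apex $e$ and base $B_\infty\cap\{h_\infty=0\}$.

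Take $e$ and $n$ affinely independent extreme points of the base. By Carathéodory's theorem, along a subsequence each of them is a limit of points $u(t)/p(t)$. This gives nodes $t_0,\dots,t_n$, with $t_0$ corresponding to $e$. Put $f_l=p(t_l)\ell_{t_l}$ and $f=(f_1,\dots,f_n)$, and let $|f|$ denote the maximum norm. The ratios $f_l/p$ are the barycentric coordinates of $u/p$ with respect to the chosen points, and the coordinate belonging to $t_0$ tends to $h_\infty$. Thus, uniformly on $E$ and with a fixed constant $C$,

$$\sum_{l=0}^nf_l=p,\qquad|f|\le Cp,\qquad f_0\ge-o(1)\,p. \tag{4.1}$$

We now produce the data of Lemma 4. The function $R=|f|/|f_0|$ is continuous with values in $[0,\infty]$. It equals $0$ at $t_0$ and $\infty$ at the other nodes. Where $f_0\le0$, (4.1) gives $p\le n|f|$ and $|f_0|=o(p)$, so $R\to\infty$ uniformly there. Hence, for fixed $j$, we eventually have $f_0>0$ wherever $R=2^j$.

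For $j\ge1$, let $(x_j,y_j)$ be the component of $\{R>2^j\}$ that contains $t_1$. These arcs are strictly nested. Pass to a subsequence such that, for every $j$,

$$f(x_j)/|f(x_j)|\to\alpha^{(j)},\qquad f(y_j)/|f(y_j)|\to\beta^{(j)},$$

and the set $T_j=\{l:t_l\in(x_j,y_j)\}$ is eventually constant. The sets $T_j$ decrease, so they equal one set $T$ for all large $j$.

Let $(\alpha,\beta)$ be a cluster point of $(\alpha^{(j)},\beta^{(j)})$. Choose pairs $i<j$ with $i\to\infty$ and $j-i\to\infty$, such that both $(\alpha^{(i)},\beta^{(i)})$ and $(\alpha^{(j)},\beta^{(j)})$ tend to $(\alpha,\beta)$. Along a diagonal sequence, take $S_0=\emptyset$, the basis $(2^if_0,f)$, and the five points $t_0,x_i,x_j,y_j,y_i$. They have the limiting directions listed in (i). Condition (ii) holds because $2^i|f_0|\le2^{i-j}|f|$ on $[x_j,y_j]$. The nodes $t_1,\dots,t_n$ give (iii).

It remains to show that the unit vectors $\alpha$ and $\beta$ are independent. If $l\ge1$ and $l\notin T$, the arc $[x_i,y_i]$ contains neither $t_0$ nor $t_l$. By Lemma 2(a), $|f_l/f_0|\le2^i$ on this arc, so $\alpha_l=0$.

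If $l\in T$, then $x_j$ and $y_j$ lie on different arcs between $t_0$ and $t_l$. Since $f_0>0$ at both points, Lemma 2(a) gives $\alpha_l\beta_l\le0$. As $\alpha\ne0$, we conclude that $\alpha\ne\beta$.

Finally, (4.1) gives $\sum\alpha_l\ge1/C$ and $\sum\beta_l\ge1/C$. Hence $\alpha\ne-\beta$, and Lemma 4 applies. ∎

**THEOREM 2.** *For a $C^1$ Chebyshev system of order $n\ge2$ on the circle, the following are equivalent.*

*(a) Every self-concordant barrier on $K$ has parameter at least $n+1$.*

*(b) No multiple $\kappa\ln F$ with $0<\kappa<1$ is self-concordant.*

*(c) The system has property $(P_3)$.*

*Proof.* By (1.2), (a) implies (b). By Proposition 3, (b) implies (c). By Propositions 1 and 2, (c) implies (a). ∎

## 5. Smooth periodic systems

For smooth systems, the alternative in Theorem 2 can be decided from derivatives. Call a function *flat* at a point if it vanishes there together with all its derivatives.

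**THEOREM 3.** *Consider a $C^1$ Chebyshev system of order $n\ge2$ on the circle.*

*(a) Suppose that, for some $D$, $u$ is $C^D$ and $u(t),u'(t),\dots,u^{(D)}(t)$ span $\mathbf R^{n+1}$ for every $t$. Then $\kappa(K)<1$, and so $\vartheta(K)<n+1$. This applies to every real-analytic system.*

*(b) Suppose that $u$ is $C^\infty$ and that a nonzero element of $U$ is flat at a regular point. Then $\vartheta(K)=n+1$.*

*In particular, if $u$ is $C^\infty$ and every point is regular, then $\vartheta(K)=n+1$ if and only if some nonzero element of $U$ is flat at some point.*

*Proof.* If $u$ is $C^\infty$ and no nonzero element of $U$ is flat anywhere, the derivatives of $u$ span $\mathbf R^{n+1}$ at each point. By compactness, a single $D$ suffices. So the claim about analytic systems and the last assertion follow from the rest.

(a) Suppose that $\kappa(K)=1$. Propositions 3 and 1 give a sequence of $\varepsilon$-polygons with $N$ vertices and $\varepsilon\to0$. Let $(t_1,t_2)$ be a shortest side. It covers at most a third of the circle. Take $f_1,f_2$ positive on it. Then $f_2/f_1$ increases along it from $0$ to $\infty$; let $x$ be the point where $f_1=f_2$. By (2.2),

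$$\min(|f_1|,|f_2|)\le\varepsilon\max_k|f_k|\quad\text{outside }(t_1,t_2). \tag{5.1}$$

Write $\|\cdot\|_\rho$ for the maximum modulus on $[x-\rho,x+\rho]$, and put

$$Q(\rho)=\frac{\max(\|f_2-f_1\|_\rho,\|f_3\|_\rho,\dots,\|f_N\|_\rho)}{\|f_1\|_\rho}.$$

This function is continuous, and $Q(0)\le\varepsilon$. Let $\rho$ be the first radius at which $Q=1/2$, or half the length of the circle if there is none. Rescale all $f_k$ by a common factor so that $\|f_1\|_\rho=1$. Then $\|f_2\|_\rho\ge1/2$, and $\|f_k\|_\rho\le3/2$ for all $k$.

Suppose first that $\rho$ stays bounded away from zero. The norms $\|\cdot\|_\rho$ are then uniformly equivalent on $U$. Along a subsequence, $f_k\to g_k\in U$ with $g_1,g_2\ne0$. By (5.1), each point where $g_1g_2\ne0$ eventually lies in $(t_1,t_2)$. This is impossible, since only finitely many points are excluded and the side covers at most a third of the circle.

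We may therefore assume that $\rho\to0$. Fix a norm $\|\cdot\|$ on $U$. For $f\in U$, the function $f(x+\rho\tau)$ differs from its Taylor polynomial of degree $D$ in $\tau$ by $o(\rho^D)\|f\|$, uniformly for bounded $\tau$. By the spanning assumption, that polynomial has maximum modulus at least $c\rho^D\|f\|$ on $[-1,1]$, where $c>0$ is fixed. Hence, along a subsequence, the functions $f_k(x+\rho\tau)$ converge locally uniformly to polynomials $G_k(\tau)$, with $G_1,G_2\ne0$.

If $G_1(\tau)G_2(\tau)\ne0$, then (5.1) shows that $x+\rho\tau$ eventually lies in $(t_1,t_2)$. By (2.2), $G_k=0$ for $k\ge3$. Since $Q(\rho)=1/2$, we must have $G_2\ne G_1$.

On the other hand, off a finite set the rational function $G_2/G_1$ is positive and nondecreasing. It is at most $1$ for $\tau<0$ and at least $1$ for $\tau>0$. Its limit at $-\infty$ is finite, so it equals the limit at $+\infty$. Thus $G_2/G_1\equiv1$, a contradiction.

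(b) Let the regular point be $0$, and let $Z\subset U$ be the space of functions flat at $0$. Regularity gives $d=N-\dim Z\ge2$. Choose a set $S_0$ of $\dim Z-1=n-d$ points whose evaluations are independent on $Z$. Then $0\notin S_0$, $U_{S_0}+Z=U$, and $U_{S_0}\cap Z$ is spanned by a single function $g$. So $U_{S_0}$ has a basis $g,g_1,\dots,g_d$ with

$$g_l(t)\sim t^{m_l}\quad(t\to0),\qquad m_1=0,\quad m_2=1<m_3<\dots<m_d.$$

For small $\lambda>0$, let $(x(\lambda),y(\lambda))$ be the component of $\{|g|<\lambda\}$ containing $0$, and let $L(\lambda)$ be its length. Since $g$ has finitely many zeros, $L(\lambda)\to0$ as $\lambda\to0$. Since $g$ is flat, $L(\lambda)$ is not $O(\lambda^\delta)$ for any $\delta>0$. Therefore, for every $T>1$,

$$\liminf_{\lambda\to0}L(T^2\lambda)/L(\lambda)=1,$$

because a larger lower limit would give such a power bound by iteration.

Choose a sequence with $T\to\infty$, $T^2\lambda\to0$ and $L(T^2\lambda)/L(\lambda)\to1$, and write $L=L(\lambda)$. Along a subsequence, $x(\lambda)/L\to\tau_-$ and $y(\lambda)/L\to\tau_+=\tau_-+1$. The endpoints at the levels $T\lambda$ and $T^2\lambda$, divided by $L$, have the same limits. Put

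$$h_0=g/(T\lambda),\qquad h_l=g_l/L^{m_l}.$$

Then $h(L\tau)\to v(\tau)=(1,\tau,\tau^{m_3},\dots,\tau^{m_d})$ locally uniformly. Apply Lemma 4 to the five points

$$y(T^2\lambda),\quad x(T\lambda),\quad x(\lambda),\quad y(\lambda),\quad y(T\lambda).$$

The values of $|h_0|$ at these points are $T,1,T^{-1},T^{-1},1$. So (i) holds with the independent vectors $\alpha=v(\tau_-)$ and $\beta=v(\tau_+)$. Condition (ii) holds because $|h_0|\le1/T$ and $h_1\to1$ on $[x(\lambda),y(\lambda)]$. Condition (iii) holds because $v([\tau_-,\tau_+])$ spans $\mathbf R^d$. Thus $(P_3)$ holds, and Theorem 2 completes the proof. ∎

**EXAMPLE 2.** Let $n=2\nu\ge2$. In the variable $t=\tan(\theta/2)\in\mathbf R\cup\{\infty\}$, the space of Example 1 has the basis

$$t^k/(1+t^2)^\nu,\qquad0\le k\le n.$$

We modify only the last function.

Take a smooth function $w_0:\mathbf R\to[0,1]$ that is flat at $0$, positive elsewhere, and equal to $1$ outside $[-\delta,\delta]$. The moments of $w_0-1$ of orders $0,\dots,n-1$ are $O(\delta)$. Cancel them by adding a combination of $n$ fixed smooth functions supported in $[1,2]$, with coefficients $O(\delta)$. For small $\delta$, the resulting function $w$ is still positive away from $0$. Since the moments now vanish, $n!(w-1)=\psi^{(n)}$ for a smooth compactly supported $\psi$. Replace $t^n$ by

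$$G_\lambda(t)=t^n+\lambda^n\psi(t/\lambda),\qquad\lambda>0.$$

We have $G_\lambda^{(n)}(t)=n!\,w(t/\lambda)$, so $G_\lambda^{(n-1)}$ is strictly increasing. By Rolle's theorem, a combination involving $G_\lambda$ has at most $n$ real zeros, and it does not vanish at $t=\infty$. Any other nonzero combination has at most $n-1$ real zeros, besides its zero at $\infty$. We have therefore obtained a $C^\infty$ periodic Chebyshev system.

The point $0$ is regular, and $G_\lambda$ minus its Taylor polynomial of degree $n-1$ is flat there. By Theorem 3(b),

$$\vartheta(K)=2\nu+1\qquad\text{for every }\lambda>0.$$

As $\lambda\to0$, the support of the perturbation shrinks to a point, and the system tends in $C^{n-1}$ to the trigonometric one, for which $\vartheta(K)=\nu+1$.

The order $n-1$ cannot be replaced by $n$. The trigonometric system satisfies the hypothesis of Theorem 3(a) with $D=n$, and hence so does every Chebyshev system sufficiently close to it in $C^n$.

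Finally, we bound the gain that rescaling can give.

**PROPOSITION 4.** *For a $C^2$ periodic Chebyshev system of order $n\ge2$ all of whose points are regular, $\kappa(K)\ge2/3$.*

*Proof.* Fix $p\in\operatorname{int}K$ and put $y=u/p$. Let $s$ maximize the Euclidean norm $|y|$. The function $p_0=|y(s)|^2p-\langle y(s),u\rangle$ belongs to $U$, vanishes at $s$, and satisfies

$$p_0(t)/p(t)\ge\tfrac12|y(t)-y(s)|^2\ge c_0\operatorname{dist}(t,s)^2$$

for some $c_0>0$. Choose a basis of $U$ consisting of $p$, a function $g$ with $g(s)=0$, and $N-2$ functions $f$ with $f(s)=f'(s)=0$. Then $|f|\le Cp_0$ and $g^2\le Cp_0p$.

On the set $\{c\in K^*:\langle c,p_0+\varepsilon p\rangle\le1\}$ we have $0\le\langle c,p\rangle\le1/\varepsilon$ and $|\langle c,f\rangle|\le C$. By the Cauchy–Schwarz inequality, also $\langle c,g\rangle^2\le C/\varepsilon$. Since $F(p_0+\varepsilon p)$ is $N!$ times the volume of this set, it is $O(\varepsilon^{-3/2})$.

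If $\Psi=\kappa\ln F$ is self-concordant, (2.1) gives $-\frac d{d\varepsilon}\Psi(p_0+\varepsilon p)\ge1/\varepsilon$. Integrating and letting $\varepsilon\to0$, we get $3\kappa/2\ge1$. ∎

**REMARK 1.** Theorem 2 does not say that $\vartheta(K)=\kappa(K)N$ in general. For the trigonometric system with $\nu\ge2$, Proposition 4 gives $\kappa(K)N\ge(4\nu+2)/3>\nu+1=\vartheta(K)$. We have not determined $\kappa(K)$ or $\vartheta(K)$ for a general system without property $(P_3)$.

**REMARK 2.** Regularity is needed in Theorem 3(b). Compose the trigonometric system with a smooth homeomorphism of the circle all of whose derivatives vanish at one point. This creates flat functions but does not change the cone.

**REMARK 3.** Auxiliary variables do not avoid the lower bound $n+1$ when it holds. If $K$ is a linear image of a closed convex pointed cone $\widetilde K$ with nonempty interior, the functions $p_k$ of Proposition 2 have preimages in $\operatorname{int}\widetilde K$. The proof of Lemma 1 applies to these preimages and gives $\vartheta(\widetilde K)\ge n+1$.
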